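\documentclass[11pt,oneside,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\what}{\widehat}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator*{\argmin}{arg\,min}

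\begin{document}

\title[Stability of Generative Filters]{Generative Filters Are Stable If and Only If Their Training Is Statistically Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generative filters, such as score-based sequential Langevin sampling (SSLS), retrain a model at every assimilation step on an ensemble produced by the previous model. This paper determines when that loop is stable, given a regular model class that contains the true prediction distributions. The criterion is the Cram\'er--Rao bound. If the training loss is asymptotically efficient, an ensemble of polynomial size in the time horizon suffices for all dynamics and all likelihoods. If it is not, then under a mild rank condition there is a uniformly mixing model on which the filter with $N$ members makes an error independent of $N$ within $O(\log N)$ steps. In particular, score matching is unstable for every non-Gaussian exponential family that contains the linear features, in dimension at least two. We also give an explicit planar model with Gaussian posteriors on which SSLS fails for every ensemble size. Finally, we replace the training step of SSLS by a Langevin-based likelihood step. For linear score classes this gives a polynomial-time guarantee with no assumption on the error of the learned score.
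\end{abstract}

\maketitle

\section{Introduction}

Data assimilation asks for the conditional law of an evolving hidden state given noisy observations. The dynamics is usually available only as a simulator, so a filter has to infer the prediction distribution from an ensemble of forecasts. The particle filter uses the empirical measure, which collapses in high dimension~\cite{Snyder}. Generative filters fit a model to the ensemble and condition the model on the new observation~\cite{AlJarrah,Bao,Ding,ZhouHan}. In the score-based sequential Langevin sampling (SSLS) of Ding, Duan, Jiao, Yang, Yuan and Zhang~\cite{Ding}, a score network is fitted by score matching and the conditioning is done by Langevin Monte Carlo.

After the first step, such a filter never sees a sample from the distribution that it is meant to learn. Its training data come from its own previous fit. The error bounds of~\cite{Ding} set this feedback aside by assuming that the network accurately learns the score of the \emph{algorithm's own} prediction distribution at every step. That distribution need not lie in the model class, even when the true one does. This leaves the basic question open: if the model class contains the true prediction distributions, does a moderate ensemble keep the filter accurate?

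The answer depends on the training loss in an unexpected way. In a single estimation problem, using a convenient loss in place of the likelihood costs a constant factor in sample size. We show that inside a filter the cost is exponential in the time horizon, however small that constant factor is. The paper makes three contributions.
\begin{enumerate}[(i)]
\item We prove a necessary and sufficient condition for stability (Theorem~\ref{thm:main}). With an asymptotically efficient loss and $N$ members, the error at time $n$ is $O(\sqrt{n/N}+n^{3}/N)$, uniformly over all dynamics and likelihoods. With any other loss, some uniformly mixing model produces an error independent of $N$ at a time $n=O(\log N)$. The criterion applies to each regular class satisfying a rank condition, whatever its size, and the class may be nonlinear in its parameters.
\item We settle the case of score matching. It is efficient exactly when the tangent space of the class is invariant under the Langevin generator. Among exponential families containing the linear features, only Gaussian families can have this property throughout (Corollary~\ref{cor:sm}). An explicit example treats the denoising loss used by SSLS (Proposition~\ref{prop:example}).
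\item We repair SSLS using the Langevin sampler that it already contains. For linear score classes under a log-Sobolev inequality, the resulting filter has polynomial ensemble size and running time (Theorem~\ref{thm:repair}). The class need only approximate the true prediction scores. The bound involves no prior-to-posterior condition number and no warm start.
\end{enumerate}

\subsection{Notations}
We identify distributions with their densities and write $\mu(f)=\int f\,d\mu$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\Id$ is the identity matrix. The total variation distance is $\|\mu-\nu\|_{\tv}=\sup_{A}|\mu(A)-\nu(A)|$, and $\kl$ is the relative entropy. The symbol $\nabla$ without a subscript acts on the state variable. The positive constants $c,C$ may change from line to line and never depend on $n$ or $N$.

\subsection{Organization}
Section~\ref{sec:method} defines the filters and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} contains examples, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

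\section{Self-trained Generative Filters}\label{sec:method}

\subsection{Problem formulation}
The states $(X_{k})_{k\geq1}$ form a Markov chain in $\R^{d}$ with $X_{1}\sim q_{1}$ and $X_{k+1}\sim P_{k}(X_{k},\cdot)$. Given the states, the observations $Y_{k}$ are independent, with densities $g_{k}(\cdot|X_{k})$ relative to a $\sigma$-finite measure. The prediction distribution $q_{k}$ is the law of $X_{k}$ given $Y_{1},\ldots,Y_{k-1}$, and the posterior $\pi_{k}$ is its law given $Y_{1},\ldots,Y_{k}$. They satisfy
\begin{equation*}
\pi_{k}\propto g_{k}(Y_{k}|\cdot)\,q_{k},\qquad q_{k+1}=\pi_{k}P_{k}.
\end{equation*}
The filter can sample from $q_{1}$ and $P_{k}(x,\cdot)$, and it knows $g_{k}$. Unless stated otherwise, expectations are over observations generated by this model and over the randomness of the filter.

\subsection{Prediction and training}
A generative filter is specified by a class of densities $\{r_{\theta}:\theta\in\Theta\}$, with $\Theta\subset\R^{D}$, and by a loss $\ell(\theta,x)$. Algorithm~\ref{alg:filter} gives the recursion. Its posterior draws are exact, so that every error is due to training.

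\begin{algorithm}[htbp]
\caption{Self-trained generative filter.}\label{alg:filter}
\begin{algorithmic}[1]
\STATE Set $\what q_{1}=q_{1}$.
\FOR{$k=1,2,\ldots$}
\STATE Draw an ensemble $X_{k}^{1},\ldots,X_{k}^{N}$ independently from $\what q_{k}$.
\STATE Train: $\what\theta_{k}\in\argmin_{\theta\in\Theta}\sum_{i=1}^{N}\ell(\theta,X_{k}^{i})$.
\STATE Update: $\what\pi_{k}\propto g_{k}(Y_{k}|\cdot)\,r_{\what\theta_{k}}$.
\STATE Predict: $\what q_{k+1}=\what\pi_{k}P_{k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Maximum likelihood corresponds to $\ell=-\log r_{\theta}$. Score matching~\cite{Hyvarinen} uses
\begin{equation}\label{eq:sm}
\ell(\theta,x)=\tfrac12|s_{\theta}(x)|^{2}+\nabla\cdot s_{\theta}(x),\qquad s_{\theta}=\nabla\log r_{\theta}.
\end{equation}
SSLS uses the denoising version~\cite{Vincent}. It draws independent standard Gaussian vectors $\varepsilon_{i}$ and minimizes
\begin{equation}\label{eq:dsm}
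\sum_{i=1}^{N}|\sigma s_{\theta}(X_{k}^{i}+\sigma\varepsilon_{i})+\varepsilon_{i}|^{2}.
\end{equation}
After averaging over the noise and normalizing, \eqref{eq:dsm} tends to \eqref{eq:sm} as $\sigma\to0$. Thus Algorithm~\ref{alg:filter} with the loss \eqref{eq:sm} is SSLS with a gradient score network, in the limit of no smoothing and fully converged Langevin sampling.

\subsection{Likelihood training via Langevin sampling}
A \emph{linear score class} has the form
\begin{equation}\label{eq:linear}
r_{\theta}(x)\propto\exp\big(U(x)+\theta\cdot\phi(x)\big),
\end{equation}
with a fixed function $U$ and fixed features $\phi:\R^{d}\to\R^{D}$. The gradient of the log-likelihood in $\theta$ is $\phi(x)-r_{\theta}(\phi)$. It can be estimated with one Langevin sample and no normalizing constant, as in the classical method of~\cite{Younes}. Algorithm~\ref{alg:repair} uses this estimate in place of lines 3 and 4 of Algorithm~\ref{alg:filter}.

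\begin{algorithm}[htbp]
\caption{Likelihood training at time $k$, with step size $\eta$.}\label{alg:repair}
\begin{algorithmic}[1]
\STATE Choose any $\theta^{1}\in\Theta$, for instance $\what\theta_{k-1}$.
\FOR{$i=1,\ldots,N$}
\STATE Draw from $\what\pi_{k-1}$ by Langevin Monte Carlo and apply $P_{k-1}$ to obtain $X^{i}$. If $k=1$, draw $X^{i}\sim q_{1}$.
\STATE Draw $\widetilde X^{i}$ from $r_{\theta^{i}}$ by Langevin Monte Carlo.
\STATE Let $\theta^{i+1}$ be the projection of $\theta^{i}+\eta(\phi(X^{i})-\phi(\widetilde X^{i}))$ onto $\Theta$.
\ENDFOR
\RETURN $\what\theta_{k}$ chosen uniformly from $\theta^{1},\ldots,\theta^{N}$.
\end{algorithmic}
\end{algorithm}

\section{Non-asymptotic Stability Analysis}\label{sec:theory}

\subsection{Notations and assumptions}
Let $T_{\theta}=\nabla_{\theta}\log r_{\theta}$. The span of its $D$ components is the \emph{tangent space} at $\theta$, and $\calI_{\theta}=r_{\theta}(T_{\theta}T_{\theta}^{\top})$ is the Fisher information. The first two assumptions are regularity conditions of the usual parametric kind.

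\begin{assumption}[Regular class]\label{ass:class}
The set $\Theta$ is a closed ball, and $r_{\theta}(x)$ is positive and smooth in $(\theta,x)$. There is $B\geq1$ such that, for all $\theta\in\Theta$, we have $\calI_{\theta}\succeq B^{-1}\Id$, $\|T_{\theta}\|_{L^{4}(r_{\theta})}\leq B$, and
\begin{equation}\label{eq:expansion}
\Big\|\frac{r_{\theta+u}}{r_{\theta}}-1-u\cdot T_{\theta}\Big\|_{L^{4}(r_{\theta})}\leq B|u|^{2}\qquad\text{if }\theta+u\in\Theta,\ |u|\leq B^{-1}.
\end{equation}
\end{assumption}

\begin{assumption}[Proper loss]\label{ass:loss}
The loss is smooth in $(\theta,x)$. For each multi-index $\beta$, the function $\sup_{\vartheta\in\Theta}|\partial_{\vartheta}^{\beta}\ell(\vartheta,\cdot)|$ is bounded in $L^{8}(r_{\theta})$, uniformly in $\theta\in\Theta$. Moreover,
\begin{equation}\label{eq:proper}
r_{\theta}\big(\ell(\vartheta,\cdot)\big)-r_{\theta}\big(\ell(\theta,\cdot)\big)\geq B^{-1}|\vartheta-\theta|^{2},\qquad\theta,\vartheta\in\Theta.
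\end{equation}
\end{assumption}

For $\theta$ in the interior of $\Theta$, the \emph{influence function} of the loss is
\begin{equation*}
\psi_{\theta}=-J_{\theta}^{-1}\nabla_{\theta}\ell(\theta,\cdot),\qquad J_{\theta}=r_{\theta}\big(\nabla_{\theta}^{2}\ell(\theta,\cdot)\big).
\end{equation*}
With $N$ exact samples from $r_{\theta}$, the trained parameter has asymptotic covariance $r_{\theta}(\psi_{\theta}\psi_{\theta}^{\top})/N$. By the Cram\'er--Rao inequality this is at least $\calI_{\theta}^{-1}/N$, with equality exactly in the following case~\cite{vdV}.

\begin{definition}[Efficiency]
The loss is \emph{efficient at $\theta$} if $\psi_{\theta}=\calI_{\theta}^{-1}T_{\theta}$.
\end{definition}

We always have $r_{\theta}(\psi_{\theta}T_{\theta}^{\top})=\Id$ (Lemma~\ref{lem:erm}). Hence efficiency means that the components of $\nabla_{\theta}\ell(\theta,\cdot)$ lie in the tangent space. In particular, maximum likelihood is efficient.

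\begin{assumption}[Rank condition at $\theta$]\label{ass:rank}
The Jacobian $\nabla T_{\theta}(x)\in\R^{D\times d}$ has rank at least two for every $x\in\R^{d}$.
\end{assumption}

This holds whenever $d\geq2$ and the score network has a trainable output bias, because the tangent space then contains the centered coordinate functions. The assumption is used only for necessity.

\subsection{The efficiency criterion}

\begin{theorem}[Stability is equivalent to efficiency]\label{thm:main}
Suppose Assumptions~\ref{ass:class} and~\ref{ass:loss} hold, and let $K$ be a compact subset of the interior of $\Theta$. Let $\what\pi_{n}$ be the output of Algorithm~\ref{alg:filter}.
\begin{enumerate}[(i)]
\item Suppose the loss is efficient at every point of $K$. Then for every state-space model whose prediction distributions lie almost surely in $\{r_{\theta}:\theta\in K\}$, and for all $n,N\geq1$,
\begin{equation*}
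\E\|\what\pi_{n}-\pi_{n}\|_{\tv}\leq C\Big(\sqrt{\frac nN}+\frac{n^{3}}{N}\Big).
\end{equation*}
The constant $C$ depends only on the class, the loss and $K$.
\item Suppose the loss is not efficient at some $\theta_{*}\in K$ at which Assumption~\ref{ass:rank} holds, and put $q=r_{\theta_{*}}$. Then there are constants $c,C>0$ and a state-space model, all independent of $N$, with the following properties.
\begin{enumerate}[(a)]
\item The prediction distribution is $q_{k}=q$ for all $k$ and all observations.
\item The transition densities $\rho_{k}$ are smooth, periodic in $k$, and satisfy $c\,q(x')\leq\rho_{k}(x'|x)\leq C\,q(x')$. The observations are binary, with a smooth nonconstant likelihood taking values in $[1/4,3/4]$.
\item For every sufficiently large $N$ there is $n\leq C\log N$ such that
\begin{equation*}
\bbP\big(\|\what\pi_{n}-\pi_{n}\|_{\tv}\geq c\big)\geq c.
\end{equation*}
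\end{enumerate}
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:stable} and part (ii) in Appendix~\ref{app:unstable}.

\medskip\noindent\textbf{Ensemble size.}
With an efficient loss, $N=O(n/\epsilon^{2}+n^{3}/\epsilon)$ members give accuracy $\epsilon$ up to time $n$. The dynamics may be deterministic and the observations may be arbitrarily precise. With an inefficient loss, a fixed accuracy up to time $n$ can require $e^{\Omega(n)}$ members.

The models in part (ii) are easy by the standards of filtering theory. Under (b), the exact filter forgets its initial condition geometrically, and the bootstrap particle filter estimates bounded test functions with error $O(N^{-1/2})$ uniformly in time~\cite{DMG}. The inefficient loss itself would have error $O(N^{-1/2})$ at every time if it were given samples from $q_{k}$. The failure comes from the feedback alone.

\medskip\noindent\textbf{The mechanism.}
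Suppose that the true prediction distribution is $q=r_{\theta}$ and the ensemble has law $(1+h)q$. To first order, training replaces the relative error $h$ by
\begin{equation*}
\Pi h=q(h\psi_{\theta})\cdot T_{\theta}.
\end{equation*}
This is a projection onto the tangent space, and it is orthogonal in $L^{2}(q)$ exactly when the loss is efficient. Prediction does not increase the $L^{2}$ norm of the relative error. To first order and on average over the observation, neither does the update. This explains part (i).

An oblique projection has norm greater than one, but that alone gives no growth, since $\Pi^{2}=\Pi$. The dynamics must repeatedly turn the error into a direction that $\Pi$ amplifies, and only Markov kernels are available for this. We use flows that preserve $q$. Alternating short flows with training generates a matrix group acting on the parameter error. If this group has no expanding element, it preserves a nonzero quadratic form. A rigidity argument shows that the form must be a multiple of the Fisher information and that the loss must be efficient.

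\begin{remark}
Some rank condition is needed for this mechanism. Let $r_{\theta}=\mathcal N(\theta,1)$ on $\R$, and let $\psi_{0}$ be odd and increasing. The rearrangement inequality gives $|\E[\psi_{0}(X')X]|\leq\E[\psi_{0}(X)X]=1$ for every coupling of two standard Gaussians. So no kernel preserving $r_{0}$ expands the error to first order, although $\psi_{0}$ may be inefficient.
\end{remark}

\subsection{Consequences for score matching}
Let $\calL_{\theta}=\Delta+\nabla\log r_{\theta}\cdot\nabla$ be the generator of the Langevin diffusion with target $r_{\theta}$. Differentiating \eqref{eq:sm} gives $\nabla_{\theta}\ell(\theta,\cdot)=\calL_{\theta}T_{\theta}$. Therefore \emph{score matching is efficient at $\theta$ if and only if the tangent space is invariant under $\calL_{\theta}$.} This is a very restrictive condition.

\begin{corollary}[Only Gaussian classes can be stable]\label{cor:sm}
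Let $d\geq2$, and consider a class \eqref{eq:linear} such that the span of $1,\phi_{1},\ldots,\phi_{D}$ contains the coordinate functions. Let the loss be \eqref{eq:sm}, and suppose Assumptions~\ref{ass:class} and~\ref{ass:loss} hold. Then either every $r_{\theta}$ is Gaussian, or the conclusion of Theorem~\ref{thm:main}(ii) holds for every interior point $\theta_{*}$ outside a proper affine subspace of $\R^{D}$.
\end{corollary}

The proof is in Appendix~\ref{app:sm}. For the family of all Gaussians, score matching returns the sample mean and covariance~\cite{Hyvarinen}, so it is efficient. This is the fit on which the ensemble Kalman filter is based.

\begin{remark}
These results do not contradict the bounds of~\cite{Ding}, which are conditional on a small score error relative to $\what q_{k}$. They show that this hypothesis cannot be replaced by the natural requirements that the class contain the true scores and that the ensemble be polynomially large.
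\end{remark}

\subsection{Convergence analysis for likelihood training}
The constant in Theorem~\ref{thm:main}(i) depends on the class, and hence on the dimension. For Algorithm~\ref{alg:repair} we give an explicit bound, which also allows for approximation and sampling errors.

\begin{assumption}[Linear score class]\label{ass:linear}
The class is \eqref{eq:linear}, and $\Theta$ is closed and convex with diameter at most $R_{\Theta}$. Each likelihood $g_{k}(y|\cdot)$ is positive and bounded. In addition:
\begin{enumerate}[(i)]
\item Each $r_{\theta}$, and each posterior proportional to $g_{k}(y|\cdot)r_{\theta}$, has a $\lambda$-Lipschitz score and satisfies the log-Sobolev inequality $\mathrm{Ent}(f^{2})\leq2C_{\LSI}\E|\nabla f|^{2}$.
\item The mean of $|\phi|^{2}$ is at most $G^{2}$ under $q_{1}$, each $r_{\theta}$ and each $P_{k}(x,\cdot)$.
\item For every $k$ and every observation sequence, $q_{k}$ has a positive $C^{1}$ density, and some $\theta\in\Theta$ satisfies $\sup_{x}|\nabla\log q_{k}(x)-s_{\theta}(x)|\leq\alpha$.
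\end{enumerate}
\end{assumption}

Condition (i) imposes on the class the smoothness and isoperimetry that~\cite{Ding} imposes on the true posteriors. Condition (iii) concerns only the true filter and says nothing about the outcome of training.

\begin{theorem}[Error of assimilation with likelihood training]\label{thm:repair}
Suppose Assumption~\ref{ass:linear} holds. Train by Algorithm~\ref{alg:repair} with $\eta=R_{\Theta}/(2G\sqrt N)$, and let every Langevin draw be within total variation distance $\zeta$ of its target. Then for all $n,N\geq1$,
\begin{equation*}
\E\|\what\pi_{n}-\pi_{n}\|_{\tv}\leq\Big(\underbrace{nC_{\LSI}\alpha^{2}}_{\text{approximation}}+\underbrace{\frac{4nR_{\Theta}G}{\sqrt N}}_{\text{estimation}}\Big)^{1/2}+\underbrace{2nN\zeta}_{\text{sampling}}.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:repair}.

\medskip\noindent\textbf{Computational cost.}
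The choices $N=\lceil256\,n^{2}R_{\Theta}^{2}G^{2}\epsilon^{-4}\rceil$ and $\zeta=\epsilon/(4nN)$ give an error of at most $\alpha\sqrt{nC_{\LSI}}+\epsilon$. By~\cite[Theorem 1]{VW}, Langevin Monte Carlo reaches accuracy $\zeta$ for a target $\mu$ as in (i) in $O(d\lambda^{2}C_{\LSI}^{2}\zeta^{-2})$ steps, up to a factor logarithmic in $1/\zeta$ and in the initial relative entropy. From $\mathcal N(0,\Id/\lambda)$, the log-Sobolev inequality bounds that entropy by $C_{\LSI}(|\nabla\log\mu(0)|^{2}+4\lambda d)$. So the numbers of simulator calls and of feature and score evaluations are polynomial in $n$, $d$, $R_{\Theta}$, $G$, $\lambda$, $C_{\LSI}$ and $1/\epsilon$, up to this logarithmic factor.

\section{Examples}\label{sec:examples}

\subsection{An explicit failure of SSLS}
Let $\gamma$ be the standard Gaussian density on $\R^{2}$. For a frequency $\omega>0$, consider
\begin{equation}\label{eq:example}
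X_{1}\sim\gamma,\qquad\rho(x'|x)=\gamma(x')\Big(1+\tfrac12\tanh(x_{1})\sin(\omega x_{2}')\Big),\qquad Y_{k}=X_{k,2}+W_{k},
\end{equation}
where the $W_{k}$ are independent standard Gaussians. The two-step transition density is $\gamma$, so the signal forgets its past after two steps. If $q_{k}=\gamma$, then the first coordinate is standard Gaussian under $\pi_{k}$, and hence $q_{k+1}=\gamma$. Thus every prediction distribution is $\gamma$, and every posterior is Gaussian with covariance $\mathrm{diag}(1,1/2)$. Take the score class
\begin{equation}\label{eq:example:class}
s_{\theta}(x)=-x+\theta\,(1,\cos\omega x_{2}),\qquad|\theta|\leq1,
\end{equation}
which contains the true score at $\theta=0$.

\begin{proposition}\label{prop:example}
There are absolute constants $\omega$ and $C$ with the following property. Run Algorithm~\ref{alg:filter} on the model \eqref{eq:example}, with the class \eqref{eq:example:class} trained by the denoising loss \eqref{eq:dsm}. For every $N\geq1$ and every $\sigma\in(0,1/\omega]$,
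\begin{equation*}
\E\|\what\pi_{n}-\pi_{n}\|_{\tv}\geq\frac1{27}\qquad\text{for all }n\geq C\log(2N).
\end{equation*}
\end{proposition}

The proof is in Appendix~\ref{app:sm}. Here the model is time-homogeneous and the error persists at all later times. The same model and class satisfy Assumption~\ref{ass:linear} with $\alpha=0$. So changing only the training step gives an error of $O(n^{1/2}N^{-1/4})$.

\subsection{Neural network energies}
Let $d\geq2$ and
\begin{equation*}
\log r_{\theta}(x)=-\tfrac12|x|^{2}+a\cdot x+\sum_{j=1}^{m}c_{j}\tanh(w_{j}\cdot x+b_{j})+\text{const},
\end{equation*}
with all weights trainable. Let $\theta_{*}$ have nonsingular Fisher information, nonzero $c_{j}$, and nonzero pairwise nonparallel $w_{j}$. These densities have Gaussian tails, $T_{\theta}$ grows at most linearly, and $J_{\theta}=r_{\theta}(\nabla T_{\theta}\nabla T_{\theta}^{\top})$ is positive definite. Hence Assumptions~\ref{ass:class}--\ref{ass:rank} hold for score matching on a small ball around $\theta_{*}$.

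The tangent functions extend meromorphically to $\mathbb C^{d}$, with poles of order at most two along $w_{1}\cdot x+b_{1}=i\pi/2$. The function $\calL_{\theta_{*}}\sech^{2}(w_{1}\cdot x+b_{1})$ has a pole of order five there. So the tangent space is not invariant, and Theorem~\ref{thm:main}(ii) applies for every width $m\geq1$.

\subsection{Covariance localization}
Let the class consist of Gaussians $\mathcal N(m,\Sigma)$ in dimension $d\geq3$ with tridiagonal $\Sigma$. A simple form of localization sets the entries of the sample covariance outside the band to zero~\cite{BL}. Together with the sample mean, this estimator minimizes the empirical average of
\begin{equation*}
|m-x|^{2}+\sum_{|i-j|\leq1}(\Sigma_{ij}+m_{i}m_{j}-x_{i}x_{j})^{2},
\end{equation*}
and Assumptions~\ref{ass:class}--\ref{ass:rank} hold on a small ball. Put $z=x-m$. The influence function contains the quadratic forms $z^{\top}Ez$ with $E$ symmetric and tridiagonal, whereas the tangent space contains $z^{\top}\Sigma^{-1}E\Sigma^{-1}z$, both up to constants. Efficiency therefore requires $\Sigma E\Sigma$ to be tridiagonal for all such $E$. When $z^{\top}Ez=z_{2}^{2}$, the $(1,3)$ entry of $\Sigma E\Sigma$ is $\Sigma_{12}\Sigma_{23}$. If this is nonzero, localization is unstable for some nonlinear dynamics, although the true prediction covariance is exactly banded.

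\section{Related work}\label{sec:related}

\subsection{Generative and projection filters}
Score-based filters were developed in~\cite{Bao,Ding}, and score matching is combined with moment closure in~\cite{Iwasaki}. Other generative filters are studied in~\cite{AlJarrah,ZhouHan}. The analysis in~\cite{Jorgensen} compares transport ensemble filters with their mean-field limits over a fixed horizon. For near-Gaussian problems, \cite{Carrillo} compares the mean-field ensemble Kalman filter with the true filter, with constants exponential in the horizon. Projection in the Fisher metric is the basis of the projection filter~\cite{Brigo}. Boyen and Koller~\cite{BK} control repeated projections when the signal mixes and each projection is assumed to add little error. Theorem~\ref{thm:main}(i) needs neither hypothesis. To our knowledge, the necessity of efficiency in part (ii) is new.

\subsection{Score matching and learned scores}
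Koehler, Heckett and Risteski~\cite{KHR} relate the inefficiency of score matching to isoperimetric constants. Forbes and Lauritzen~\cite{FL} identify Gaussian models in which it coincides with maximum likelihood. Both works concern a single estimation problem. The sensitivity of Langevin dynamics to score error within one sampling task is studied in~\cite{Cao,Xun}. The instability found here is of a different kind, since it occurs with exact sampling.

\subsection{Training on generated data}
Analyses of iterated retraining, such as~\cite{Bertrand,Khelifa}, have a fixed target and no dynamics between generations. A closer precedent is the divergence of temporal-difference learning when the projection is taken in the wrong norm~\cite{TVR}; see~\cite{Scherrer} for a view through oblique projections. Van der Laan and Kallus~\cite{vdLK} avoid such a mismatch in occupancy estimation by projecting in relative entropy. Theorem~\ref{thm:repair} rests on the same geometry of information projections~\cite{CM}, together with the regret bound of~\cite{Zinkevich} and a change of the law of the observations. The special role of the Fisher metric in Theorem~\ref{thm:main} recalls \v{C}encov's uniqueness theorem~\cite{Cencov}. That theorem concerns metrics defined on all finite probability simplices at once, whereas here a single class is fixed.

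\section{Conclusions}\label{sec:conclusion}

For regular model classes satisfying a rank condition, a self-trained filter is accurate with a polynomial ensemble on all well-specified models exactly when its loss is efficient. Score matching typically fails this test. Likelihood training passes it, and it can be carried out with the Langevin sampler of SSLS.

The results have limits. The criterion concerns identifiable finite-dimensional classes, so overparameterized networks are not covered. It is a worst-case statement over the dynamics, and the error level and growth rate in Theorem~\ref{thm:main}(ii) depend on the class and the loss. The positive bounds are polynomial in time rather than uniform, and we do not claim that the term $n^{3}/N$ is optimal. The matrices $M_{k}$ of Appendix~\ref{app:unstable} suggest a way to measure the growth rate for a given physical model.

\appendix

\section*{Outline of Appendices}
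\begin{enumerate}[(I)]
\item Appendix~\ref{app:aux} contains two auxiliary lemmas.
\item Appendices~\ref{app:stable} and~\ref{app:unstable} prove the two parts of Theorem~\ref{thm:main}.
\item Appendix~\ref{app:sm} proves Corollary~\ref{cor:sm} and Proposition~\ref{prop:example}.
\item Appendix~\ref{app:repair} proves Theorem~\ref{thm:repair}.
\end{enumerate}

\section{Auxiliary Lemmas}\label{app:aux}

The first lemma is the classical expansion of an M-estimator, for data whose law may lie outside the class.

\begin{lemma}\label{lem:erm}
Suppose Assumptions~\ref{ass:class} and~\ref{ass:loss} hold, and let $\theta\in K$. Then
\begin{equation}\label{eq:identities}
r_{\theta}(T_{\theta})=0,\qquad r_{\theta}(\psi_{\theta})=0,\qquad r_{\theta}(\psi_{\theta}T_{\theta}^{\top})=\Id.
\end{equation}
Let $p=(1+h)r_{\theta}$ be a probability density with $\|h\|_{L^{2}(r_{\theta})}\leq H$. Let $p_{N}$ be the empirical measure of $N$ independent draws from $p$, and let $\what\theta$ minimize the empirical loss over $\Theta$. Then
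\begin{equation*}
\what\theta-\theta=p(\psi_{\theta})+\xi+R,\qquad\xi=(p_{N}-p)(\psi_{\theta}),
\end{equation*}
where $\E|\xi|^{2}\leq C/N$ and $(\E|R|^{2})^{1/2}\leq C(\|h\|_{L^{2}(r_{\theta})}^{2}+1/N)$. The constant $C$ depends only on the class, the loss, $K$ and $H$.
\end{lemma}

\begin{proof}
Integrating \eqref{eq:expansion} against $r_{\theta}$ gives the first identity. By \eqref{eq:proper}, $r_{\vartheta}(\nabla_{\vartheta}\ell(\vartheta,\cdot))=0$ at every interior point $\vartheta$, and $J_{\theta}\succeq2B^{-1}\Id$. This gives the second identity. Expanding the same equation at $\vartheta=\theta+u$ by means of \eqref{eq:expansion} gives
\begin{equation*}
0=J_{\theta}u+r_{\theta}\big(\nabla_{\theta}\ell(\theta,\cdot)T_{\theta}^{\top}\big)u+O(|u|^{2}),
\end{equation*}
which proves the third.

By the Cauchy--Schwarz inequality, the envelopes in Assumption~\ref{ass:loss} are bounded in $L^{4}(p)$. This gives the bound on $\xi$. Put $\mathcal E(\vartheta)=(p_{N}-r_{\theta})(\ell(\vartheta,\cdot))$. Splitting $p_{N}-r_{\theta}$ as $(p_{N}-p)+hr_{\theta}$, we obtain, for each $\beta$ and uniformly in $\vartheta$,
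\begin{equation*}
\E|\partial^{\beta}\mathcal E(\vartheta)|^{4}\leq C_{\beta}\big(N^{-2}+\|h\|_{L^{2}(r_{\theta})}^{4}\big).
\end{equation*}
Let $Z=\|\mathcal E\|_{C^{2}(\Theta)}$. The Sobolev embedding $W^{D+3,4}(\Theta)\subset C^{2}(\Theta)$ shows that $\E Z^{4}$ satisfies a bound of the same form. It therefore suffices to prove $|R|\leq CZ^{2}$.

Write $u=\what\theta-\theta$. Minimality and \eqref{eq:proper} give $|u|^{2}/B\leq\mathcal E(\theta)-\mathcal E(\what\theta)\leq CZ|u|$, so $|u|\leq CZ$. Hence there is $z_{0}>0$ such that $\what\theta$ is an interior point when $Z\leq z_{0}$. In that case the gradient of the empirical loss vanishes at $\what\theta$, and Taylor's formula gives
\begin{equation*}
0=p_{N}\big(\nabla_{\theta}\ell(\theta,\cdot)\big)+J_{\theta}u+O(Z|u|+|u|^{2}).
\end{equation*}
Thus $R=u-p_{N}(\psi_{\theta})=O(Z^{2})$. If $Z>z_{0}$, then $|R|\leq|u|+|p_{N}(\psi_{\theta})|\leq CZ\leq CZ^{2}/z_{0}$.
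\end{proof}

\begin{lemma}\label{lem:tv}
Let $\mu,\nu$ be two joint laws of a pair $(W,X)$. Then
\begin{equation*}
\E_{\nu}\|\mu(\cdot|W)-\nu(\cdot|W)\|_{\tv}\leq2\|\mu-\nu\|_{\tv}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mu'$ have the $W$-marginal of $\nu$ and the conditional laws of $\mu$. The left side equals $\|\mu'-\nu\|_{\tv}$. Also $\|\mu'-\mu\|_{\tv}$ is the distance between the two marginals, which is at most $\|\mu-\nu\|_{\tv}$. The triangle inequality completes the proof.
\end{proof}

\section{Stability of Efficient Training}\label{app:stable}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Write $q_{k}=r_{\theta_{k}}$ and define
\begin{equation*}
u_{k}=\what\theta_{k}-\theta_{k},\qquad e_{k}=u_{k}^{\top}\calI_{\theta_{k}}u_{k}=\|u_{k}\cdot T_{\theta_{k}}\|_{L^{2}(q_{k})}^{2}.
\end{equation*}
Then $c|u_{k}|^{2}\leq e_{k}\leq C|u_{k}|^{2}\leq C$. Let $\mathcal F_{k}$ be generated by $Y_{1},\ldots,Y_{k-1}$ and $\what\theta_{1},\ldots,\what\theta_{k}$. We claim that
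\begin{equation}\label{eq:recursion}
\E[e_{k+1}\mid\mathcal F_{k}]\leq e_{k}+Ce_{k}^{3/2}+C/N.
\end{equation}
Since $e_{k+1}$ is bounded, we may assume $|u_{k}|\leq B^{-1}$. In Steps (I) and (II), all expectations are conditional on $\mathcal F_{k}$.

\smallskip\noindent\textbf{Step (I). Update and prediction.}
Let $f=r_{\what\theta_{k}}/q_{k}-1$. By \eqref{eq:expansion},
\begin{equation*}
q_{k}(f^{2})\leq e_{k}+Ce_{k}^{3/2},\qquad q_{k}(f^{4})\leq Ce_{k}^{2}.
\end{equation*}
The filter sees the signal only through the observations, so $X_{k}\sim q_{k}$ given $\mathcal F_{k}$. Define $m$ and the function $\widetilde h$ by
\begin{equation*}
m=\pi_{k}(f)=\E[f(X_{k})\mid Y_{k}],\qquad\widetilde h(X_{k+1})=\E[f(X_{k})-m\mid X_{k+1},Y_{k}].
\end{equation*}
Bayes' rule gives $\what\pi_{k}=(1+f)\pi_{k}/(1+m)$. Hence $\what q_{k+1}=(1+h)q_{k+1}$ with $h=\widetilde h/(1+m)$. Let $\|\cdot\|_{2}$ denote the norm of $L^{2}(q_{k+1})$, which depends on $Y_{k}$. By Jensen's inequality,
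\begin{equation*}
\E\|\widetilde h\|_{2}^{2}\leq q_{k}(f^{2}),\qquad\E\|\widetilde h\|_{2}^{4}\leq16\,q_{k}(f^{4}),\qquad\E m^{4}\leq q_{k}(f^{4}).
\end{equation*}
Let $A=\{|m|\leq1/2,\ \|\widetilde h\|_{2}\leq1/2\}$. Markov's inequality gives $\bbP(A^{c})\leq Ce_{k}^{2}$. On $A$ we have $\|h\|_{2}\leq1$ and $(1+m)^{-2}\leq1+6|m|$. H\"older's inequality then gives
\begin{equation}\label{eq:h}
\E[\|h\|_{2}^{2};A]\leq e_{k}+Ce_{k}^{3/2},\qquad\E[\|h\|_{2}^{3};A]\leq Ce_{k}^{3/2}.
\end{equation}

\smallskip\noindent\textbf{Step (II). Training.}
Let $T,\psi,\calI$ be evaluated at $\theta_{k+1}$. By efficiency, $\what q_{k+1}(\psi)=\calI^{-1}q_{k+1}(hT)$. Thus $\what q_{k+1}(\psi)\cdot T$ is the orthogonal projection of $h$ onto the tangent space, and its norm is at most $\|h\|_{2}$. The term $\xi$ in Lemma~\ref{lem:erm} is centered. So on $A$,
\begin{equation*}
\E[e_{k+1}\mid Y_{k}]\leq\Big(\big(\|h\|_{2}^{2}+C/N\big)^{1/2}+C\|h\|_{2}^{2}+C/N\Big)^{2}\leq\|h\|_{2}^{2}+C\|h\|_{2}^{3}+C/N.
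\end{equation*}
Together with \eqref{eq:h} and $\E[e_{k+1};A^{c}]\leq Ce_{k}^{2}$, this proves \eqref{eq:recursion}.

\smallskip\noindent\textbf{Step (III). Iteration.}
Lemma~\ref{lem:erm} with $h=0$ gives $\E e_{1}\leq C/N$. Let $\tau$ be the first $k$ with $e_{k}>n^{-2}$. By \eqref{eq:recursion},
\begin{equation*}
\E e_{(k+1)\wedge\tau}\leq(1+C/n)\,\E e_{k\wedge\tau}+C/N.
\end{equation*}
Therefore $\E e_{n\wedge\tau}\leq Cn/N$ and $\bbP(\tau\leq n)\leq Cn^{3}/N$. Since $e_{n}$ is bounded,
\begin{equation*}
\E|u_{n}|\leq C\big(\sqrt{n/N}+n^{3}/N\big).
\end{equation*}
Finally, $\|r_{\what\theta_{n}}-q_{n}\|_{\tv}\leq C|u_{n}|$ by \eqref{eq:expansion}. Apply Lemma~\ref{lem:tv}, conditionally on $\mathcal F_{n}$, to the laws of $(Y_{n},X_{n})$ under these two priors. This gives $\E\|\what\pi_{n}-\pi_{n}\|_{\tv}\leq C\,\E|u_{n}|$.
\end{proof}

\section{Instability of Inefficient Training}\label{app:unstable}

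Throughout this appendix the hypotheses of Theorem~\ref{thm:main}(ii) hold, and $T,\psi,\calI$ are evaluated at $\theta_{*}$.

\subsection{An expanding product of flows}
Let $\mathcal V$ be the linear space of smooth compactly supported vector fields $v$ with $\nabla\cdot(qv)=0$. The flow $F_{v}^{t}$ of such a field preserves $q$. By \eqref{eq:identities} and Taylor's formula on the support of $v$,
\begin{equation}\label{eq:flow}
q\big((\psi\circ F_{v}^{t})\,T^{\top}\big)=\Id+tA_{v}+O(t^{2}),\qquad A_{v}:=q\big((\nabla\psi\,v)\,T^{\top}\big).
\end{equation}
Since $A_{v}$ is linear in $v$, the finite products of the matrices $\exp(A_{v})$ form a group $\Gamma$.

The next lemma is Burnside's classical trace argument, included for completeness.

\begin{lemma}\label{lem:group}
Let $\Gamma$ be a group of invertible real $D\times D$ matrices, each with spectral radius at most one. Then there is a symmetric matrix $S\neq0$ such that $M^{\top}SM=S$ for all $M\in\Gamma$.
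\end{lemma}

\begin{proof}
Let $W$ be a maximal proper $\Gamma$-invariant subspace of $\R^{D}$. The induced group $\bar\Gamma$ acts irreducibly on $\R^{D}/W$, and its traces are bounded by $D$ in absolute value. Let $\mathcal A$ be the algebra spanned by $\bar\Gamma$.

Suppose that $a\in\mathcal A$ satisfies $\tr(ab)=0$ for all $b\in\mathcal A$. Then every positive power of $ba$ has trace zero, so $ba$ is nilpotent for each $b\in\mathcal A$. If $aw\neq0$ for some vector $w$, irreducibility gives $b\in\mathcal A$ with $baw=w$, a contradiction. Hence $a=0$.

Choose a basis $b_{1},\ldots,b_{m}$ of $\mathcal A$ inside $\bar\Gamma$. We have shown that the linear map $a\mapsto(\tr(ab_{j}))_{j}$ is injective. It is bounded on $\bar\Gamma$, so $\bar\Gamma$ is bounded and its closure is a compact group. Averaging over this group gives an invariant inner product on $\R^{D}/W$. Its pullback to $\R^{D}$ defines $S$.
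\end{proof}

\begin{proposition}[Rigidity]\label{prop:rigidity}
Some element of $\Gamma$ has spectral radius greater than one.
\end{proposition}

\begin{proof}
Suppose not, and take $S$ from Lemma~\ref{lem:group}. Differentiating $M^{\top}SM=S$ along $M=\exp(tA_{v})$ gives $a^{\top}SA_{v}a=0$ for all $a\in\R^{D}$ and $v\in\mathcal V$. With $T_{a}=a\cdot T$ and $\Psi_{a}=(Sa)\cdot\psi$, this reads
\begin{equation*}
\int T_{a}\,\nabla\Psi_{a}\cdot v\,q\,dx=0.
\end{equation*}
For $\chi\in C_{c}^{\infty}(\R^{d})$ and $i\neq j$, let $qv$ have $i$-th component $\partial_{j}\chi$, $j$-th component $-\partial_{i}\chi$, and all other components zero. Then $v\in\mathcal V$, and integration by parts gives
\begin{equation*}
\int\chi\,(\partial_{i}T_{a}\,\partial_{j}\Psi_{a}-\partial_{j}T_{a}\,\partial_{i}\Psi_{a})\,dx=0.
\end{equation*}
Hence $\nabla\Psi_{a}(x)$ and $\nabla T_{a}(x)$ are linearly dependent for every $a$ and $x$.

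Fix $x$. Whenever $\nabla T_{a}(x)\neq0$, write $\nabla\Psi_{a}(x)=\kappa_{a}\nabla T_{a}(x)$. If $\nabla T_{a}(x)$ and $\nabla T_{a'}(x)$ are linearly independent, then linearity in $a$ gives $\kappa_{a}=\kappa_{a+a'}=\kappa_{a'}$. If they are parallel, Assumption~\ref{ass:rank} provides a third gradient independent of each of them, and again $\kappa_{a}=\kappa_{a'}$. The vectors $a$ with $\nabla T_{a}(x)\neq0$ are dense. So there is a scalar $\kappa(x)$ with
\begin{equation*}
\nabla\Psi_{a}(x)=\kappa(x)\nabla T_{a}(x)\qquad\text{for all }a\in\R^{D}.
\end{equation*}

The function $\kappa$ is smooth, because locally it equals $\nabla\Psi_{a}\cdot\nabla T_{a}/|\nabla T_{a}|^{2}$ for a fixed $a$. The symmetry of second derivatives gives $\partial_{i}\kappa\,\partial_{j}T_{a}=\partial_{j}\kappa\,\partial_{i}T_{a}$. Thus $\nabla\kappa(x)$ is parallel to two independent vectors, so it vanishes, and $\kappa$ is constant.

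Both $\psi$ and $T$ have mean zero under $q$, and we conclude that $S\psi=\kappa T$. Multiplying by $T^{\top}$ and integrating gives $S=\kappa\calI$, by \eqref{eq:identities}. Since $S\neq0$, we have $\kappa\neq0$, and therefore $\psi=\calI^{-1}T$. This contradicts the inefficiency of the loss.
\end{proof}

\subsection{Construction of the model}

\begin{lemma}\label{lem:model}
There are a state-space model with properties (a) and (b) of Theorem~\ref{thm:main}(ii), and a deterministic periodic sequence of invertible matrices $M_{k}$, such that the following holds. The product of the $M_{k}$ over one period has spectral radius greater than one. With $u_{k}=\what\theta_{k}-\theta_{*}$, and for either value of $Y_{k}$,
\begin{equation}\label{eq:linearization}
\|\what q_{k+1}/q-1\|_{\infty}\leq C|u_{k}|,\qquad|\what q_{k+1}(\psi)-M_{k}u_{k}|\leq C|u_{k}|^{2}.
\end{equation}
\end{lemma}

\begin{proof}
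\textbf{Step (I). The maps.}
Take a product of matrices $\exp(A_{v})$ with spectral radius greater than one. By \eqref{eq:flow}, each factor is the limit of $[q((\psi\circ F_{v}^{1/m})T^{\top})]^{m}$ as $m\to\infty$. The spectral radius is continuous. Hence there are smooth $q$-preserving maps $F_{1},\ldots,F_{p}$ such that the matrices $q((\psi\circ F_{k})T^{\top})$ are invertible and their product, with later indices on the left, has spectral radius greater than one. Extend $F_{k}$ periodically.

\smallskip\noindent\textbf{Step (II). The noise.}
Let $(\chi_{j})$ be a finite smooth partition of unity with $q(\chi_{j})>0$, and let $\epsilon\in(0,1)$. Define
\begin{equation*}
Q(x,x')=\epsilon+(1-\epsilon)\sum_{j}\frac{\chi_{j}(x)\chi_{j}(x')}{q(\chi_{j})},\qquad Qf(x)=\int Q(x,x')f(x')q(x')\,dx'.
\end{equation*}
This Markov operator preserves $q$, so it is a contraction on $L^{2}(q)$. Suppose that one $\chi_{j}$ vanishes on the ball of radius $1/\epsilon$ and that the others have supports of diameter at most $\epsilon$. As $\epsilon\to0$, we have $Qf\to f$ uniformly for $f\in C_{c}(\R^{d})$, and hence in $L^{2}(q)$ for all $f\in L^{2}(q)$. Set
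\begin{equation*}
q_{1}=q,\qquad\rho_{k}(x'|x)=Q(F_{k}(x),x')\,q(x'),\qquad M_{k}=q\big((Q\psi\circ F_{k})\,T^{\top}\big).
\end{equation*}
For small fixed $\epsilon$, the $M_{k}$ are close enough to the matrices of Step (I) to have the required properties. The function $Q(x,x')$ is smooth and bounded above and away from zero.

\smallskip\noindent\textbf{Step (III). The observations.}
The space $C_{c}^{\infty}(\R^{d})$ is infinite-dimensional. So it contains a function $b\neq0$ with $|b|\leq1/2$ that satisfies the finitely many linear conditions
\begin{equation*}
q\big(b\,(\chi_{j}\circ F_{k})\big)=0,\qquad q\big(b\,(\chi_{j}\circ F_{k})\,T\big)=0\qquad\text{for all }j,k.
\end{equation*}
Summing over $j$ gives $q(b)=0$ and $q(bT)=0$. Let $g_{k}(y|x)=(1+yb(x))/2$ for $y=\pm1$. If $q_{k}=q$, then $\pi_{k}=(1+Y_{k}b)q$, and the first condition gives $q_{k+1}=q$. This proves (a) and (b).

\smallskip\noindent\textbf{Step (IV). The linearization.}
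We always have $\what q_{k+1}\leq Cq$. So \eqref{eq:linearization} is immediate when $|u_{k}|$ is bounded away from zero. For small $u_{k}$, write $r_{\what\theta_{k}}=(1+f)q$, where $f=u_{k}\cdot T+O(|u_{k}|^{2})$ in $L^{1}(q)$. Then
\begin{align*}
\frac{\what q_{k+1}(x')}{q(x')}&=\frac{\int Q(F_{k}(x),x')(1+Y_{k}b(x))(1+f(x))\,q(x)\,dx}{1+Y_{k}\,q(bf)}\\
&=1+\int Q(F_{k}(x),x')\,u_{k}\cdot T(x)\,q(x)\,dx+O(|u_{k}|^{2}),
\end{align*}
uniformly in $x'$, by the conditions on $b$. This gives the first bound in \eqref{eq:linearization}. Integrating against $\psi q$ gives the second.
\end{proof}

\subsection{Growth of the sampling noise}
We pass from linear to nonlinear instability by a stochastic version of the bootstrap argument of~\cite{GS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Use the model of Lemma~\ref{lem:model}, and set $u_{0}=0$. Lemmas~\ref{lem:erm} and~\ref{lem:model} give, for $k\geq1$,
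\begin{equation*}
u_{k}=M_{k-1}u_{k-1}+\xi_{k}+R_{k}.
\end{equation*}
Conditionally on everything that precedes the $k$-th ensemble,
\begin{equation}\label{eq:noise}
\E\xi_{k}=0,\qquad\E|\xi_{k}|^{2}\leq C/N,\qquad\E|R_{k}|\leq C(|u_{k-1}|^{2}+1/N).
\end{equation}
Let $M_{k,j}=M_{k-1}\cdots M_{j}$, with $M_{k,k}=\Id$. The $M_{k}$ are periodic and invertible. The Jordan form of their product over a period therefore gives $\Lambda>1$ and an integer $\nu\geq0$ such that
\begin{equation}\label{eq:growth}
c\leq\frac{\|M_{k,j}\|}{(1+k-j)^{\nu}\Lambda^{k-j}}\leq C,\qquad1\leq j\leq k.
\end{equation}

We use two parameters $L\geq2$ and $\delta\in(0,1)$, chosen at the end. The constants in Steps (I) and (II) do not depend on them. Put $a_{k}=k^{\nu}\Lambda^{k}/\sqrt N$. For $N\geq(\Lambda/\delta)^{2}$, let $n$ be the largest integer with $a_{n}\leq\delta$. Then $n\leq\log N/(2\log\Lambda)$, $a_{n}\geq c\delta$, and $a_{k}\leq\delta\Lambda^{-(n-k)}$ for $k\leq n$.

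\smallskip\noindent\textbf{Step (I). The linear part.}
Let $z_{k}=\sum_{j=1}^{k}M_{k,j}\xi_{j}$. By \eqref{eq:noise} and \eqref{eq:growth}, $\E|z_{k}|^{2}\leq Ca_{k}^{2}$. Conditioning on the first ensemble gives $\E|z_{n}|\geq\E|M_{n,1}\xi_{1}|$.

Choose a unit vector $w$ with $|M_{n,1}^{\top}w|=\|M_{n,1}\|$, and let $V=w\cdot M_{n,1}\xi_{1}$. The vector $\xi_{1}$ is the mean of $N$ independent copies of $\psi(X)$ with $X\sim q$. The covariance of $\psi(X)$ is nonsingular by \eqref{eq:identities}, and its fourth moment is finite. Hence $\E V^{2}\geq c\delta^{2}$ and $\E V^{4}\leq C\delta^{4}$. H\"older's inequality gives
\begin{equation*}
\E|z_{n}|\geq\E|V|\geq(\E V^{2})^{3/2}(\E V^{4})^{-1/2}\geq c\delta.
\end{equation*}
Since $\E|z_{n}|^{2}\leq C\delta^{2}$, the Paley--Zygmund inequality gives $c_{0}>0$ with
\begin{equation}\label{eq:pz}
\bbP(|z_{n}|\geq c_{0}\delta)\geq c_{0}.
\end{equation}

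\smallskip\noindent\textbf{Step (II). The remainder.}
Put $t_{k}=L\delta\Lambda^{-3(n-k)/4}$, so that $t_{k}\geq a_{k}\geq N^{-1/2}$ for $1\leq k\leq n$. Define
\begin{equation*}
W_{k}=\sum_{j=1}^{k}\|M_{k,j}\|\,|R_{j}|\,\mathbf 1\{|u_{j-1}|\leq t_{j-1}\}.
\end{equation*}
By \eqref{eq:noise} and \eqref{eq:growth},
\begin{equation*}
\E W_{k}\leq C\sum_{j=1}^{k}(1+k-j)^{\nu}\Lambda^{k-j}t_{j}^{2}=Ct_{k}^{2}\sum_{j=1}^{k}(1+k-j)^{\nu}\Lambda^{-(k-j)/2}\leq Ct_{k}^{2}.
\end{equation*}
Let $A$ be the event that $|z_{k}|\leq t_{k}/2$ and $W_{k}\leq t_{k}/L^{2}$ for all $k\leq n$. Markov's inequality gives
\begin{equation*}
\bbP(A^{c})\leq C\sum_{k=1}^{n}\Big(\frac{a_{k}^{2}}{t_{k}^{2}}+L^{2}t_{k}\Big)\leq\frac C{L^{2}}+CL^{3}\delta.
\end{equation*}
On $A$, induction on $k$ shows that all the indicators equal one, that $|u_{k}-z_{k}|\leq W_{k}$, and that $|u_{k}|\leq t_{k}$. In particular, $|z_{n}|-\delta/L\leq|u_{n}|\leq L\delta$ on $A$.

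\smallskip\noindent\textbf{Step (III). Conclusion.}
Choose $L\geq2/c_{0}$ large and then $\delta$ small, so that $\bbP(A^{c})\leq c_{0}/2$. By \eqref{eq:pz}, with probability at least $c_{0}/2$,
\begin{equation*}
c_{0}\delta/2\leq|u_{n}|\leq L\delta.
\end{equation*}
The map $u\mapsto q(|u\cdot T|)$ is a norm on $\R^{D}$. So if $\delta$ is small enough, \eqref{eq:expansion} gives $\|r_{\what\theta_{n}}-q\|_{\tv}\geq c|u_{n}|$ on this event. The two priors are obtained from $\what\pi_{n}$ and $\pi_{n}$ by reweighting with $1/g_{n}(Y_{n}|\cdot)$, which lies in $[4/3,4]$. Hence $\|r_{\what\theta_{n}}-q\|_{\tv}\leq6\|\what\pi_{n}-\pi_{n}\|_{\tv}$, and (c) follows.
\end{proof}

\section{Proofs for Score Matching}\label{app:sm}

\begin{proof}[Proof of Corollary~\ref{cor:sm}]
Let $V$ be the span of $1,\phi_{1},\ldots,\phi_{D}$. Assumption~\ref{ass:rank} holds because $V$ contains the coordinates. The operator $\calL_{\theta}=\Delta+\nabla(U+\theta\cdot\phi)\cdot\nabla$ is affine in $\theta$. So the set of $\theta\in\R^{D}$ with $\calL_{\theta}V\subset V$ is empty or an affine subspace, and it contains every point of efficiency. If this set is not all of $\R^{D}$, Theorem~\ref{thm:main}(ii) gives the second alternative.

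Otherwise, taking differences in $\theta$ shows that
\begin{equation}\label{eq:closed}
\nabla f\cdot\nabla f'\in V\qquad\text{for all }f,f'\in V.
\end{equation}
With $f'=x_{i}$, we see that the commuting operators $\partial_{i}$ act on the complexification $V_{\mathbb C}$. Their joint eigenvalues are the vectors $z\in\mathbb C^{d}$ with $e^{z\cdot x}\in V_{\mathbb C}$, where the dot is bilinear. These form a finite set closed under conjugation.

Suppose that this set contains a nonzero vector, and choose $z$ in it of largest norm. By \eqref{eq:closed}, $(z\cdot z)e^{2z\cdot x}\in V_{\mathbb C}$. Maximality forces $z\cdot z=0$, so $|2\operatorname{Re}z|=\sqrt2|z|$. But \eqref{eq:closed}, applied to $e^{z\cdot x}$ and its conjugate, gives $|z|^{2}e^{2\operatorname{Re}z\cdot x}\in V_{\mathbb C}$. This contradicts maximality.

Hence the $\partial_{i}$ are nilpotent on $V$, and $V$ consists of polynomials. If $f\in V$ has the largest degree $m$, then $|\nabla f|^{2}\in V$ has degree $2m-2$, so $m\leq2$. Finally, $\partial_{i}\log r_{\theta}=\calL_{\theta}x_{i}\in V$. Thus $\log r_{\theta}$ is a polynomial of degree at most three. Integrability excludes a cubic part, so $r_{\theta}$ is Gaussian.
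\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The density $r_{\theta}$ is a product whose first factor is $\mathcal N(\theta,1)$, and the observation involves only the second coordinate. So the first marginal of $\what\pi_{k}$ is $\mathcal N(\what\theta_{k},1)$. Since the standard Gaussian density exceeds $1/3$ on $[-1/2,1/2]$,
\begin{equation}\label{eq:example:tv}
\|\what\pi_{k}-\pi_{k}\|_{\tv}\geq|\what\theta_{k}|/3.
\end{equation}
Let $\Xi$ be a standard Gaussian and $m(\theta)=\E\tanh(\theta+\Xi)$. Then
\begin{equation*}
\what q_{k+1}(x)=\gamma(x)\big(1+\tfrac12m(\what\theta_{k})\sin\omega x_{2}\big).
\end{equation*}
For $|\theta|\leq1$ we have $m'(\theta)\geq\sech^{2}(1)\,\bbP(0\leq\Xi\leq2)\geq1/6$. Hence $|m(\theta)|\geq|\theta|/6$.

\smallskip\noindent\textbf{Step (I). The trained parameter.}
Condition on the past. Put $v(x)=(1,\cos\omega x_{2})$ and $Z_{i}=X_{k+1}^{i}+\sigma\varepsilon_{i}$. The minimizer of \eqref{eq:dsm} is the projection of $A/A'$ onto $[-1,1]$, where
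\begin{equation*}
A=\frac1N\sum_{i=1}^{N}v(Z_{i})\cdot(Z_{i}-\varepsilon_{i}/\sigma),\qquad A'=\frac1N\sum_{i=1}^{N}|v(Z_{i})|^{2}\in[1,2].
\end{equation*}
Therefore
\begin{equation}\label{eq:negative}
|\what\theta_{k+1}|^{-1/2}\leq1+\sqrt2\,|A|^{-1/2}.
\end{equation}
Split $A=A_{1}+A_{2}$ by coordinates, and let $s^{2}=(1+(\sigma-1/\sigma)^{2})/N$. The two terms are independent and $A_{1}\sim\mathcal N(0,s^{2})$. The sine perturbation is odd and does not change second moments, so $\operatorname{Var}(A_{2})\leq s^{2}$.

Let $X,\varepsilon$ be independent standard Gaussians on $\R$, and let $Z=X+\sigma\varepsilon$. By parity, $\mu:=\E A_{2}=m(\what\theta_{k})\kappa/2$, where Gaussian integration by parts gives
\begin{align*}
\kappa&=\E\big[\sin(\omega X)\cos(\omega Z)\,(X+(\sigma-1/\sigma)\varepsilon)\big]\\
&=\omega\,\E\big[\cos(\omega X)\cos(\omega Z)-\sigma^{2}\sin(\omega X)\sin(\omega Z)\big]\\
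&=\omega e^{-\omega^{2}\sigma^{2}/2}\,\E\big[\cos^{2}\omega X-\sigma^{2}\sin^{2}\omega X\big].
\end{align*}
We have $\E\cos^{2}\omega X\geq1/2$. So for $\omega\geq3$ and $\sigma\leq1/\omega$, $\kappa\geq\frac49e^{-1/2}\omega\geq\omega/4$. It follows that $|\mu|\geq\omega|\what\theta_{k}|/48$.

\smallskip\noindent\textbf{Step (II). A negative moment.}
The function $a\mapsto\E|a+\Xi|^{-1/2}$ is bounded and is $O(|a|^{-1/2})$ at infinity. By scaling, there is an absolute constant $C_{0}$ such that
\begin{equation*}
\E|a+A_{1}|^{-1/2}\leq C_{0}\max(|a|,s)^{-1/2},\qquad a\in\R.
\end{equation*}
Since $A$ has a density at every step, $\what\theta_{k}\neq0$ almost surely. Chebyshev's inequality gives
\begin{equation*}
\bbP(|A_{2}|\leq|\mu|/2)\leq\min(1,4s^{2}/\mu^{2})\leq(2s/|\mu|)^{1/2}.
\end{equation*}
Conditioning on $A_{2}$, we obtain $\E|A|^{-1/2}\leq2\sqrt2\,C_{0}|\mu|^{-1/2}$.

Let $V_{k}=\E|\what\theta_{k}|^{-1/2}$, now without conditioning. By \eqref{eq:negative},
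\begin{equation*}
V_{k+1}\leq1+4C_{0}(48/\omega)^{1/2}V_{k}\leq1+V_{k}/2,
\end{equation*}
once $\omega$ is a sufficiently large absolute constant. At the first step, $s\geq N^{-1/2}$ gives $V_{1}\leq1+\sqrt2\,C_{0}N^{1/4}$. Hence $V_{n}\leq3$ for all $n\geq C\log(2N)$. Jensen's inequality gives $\E|\what\theta_{n}|\geq V_{n}^{-2}\geq1/9$, and \eqref{eq:example:tv} completes the proof.
\end{proof}

\section{Convergence of Likelihood Training}\label{app:repair}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Computing $\what\theta_{n}$ takes at most $2nN$ Langevin draws. Couple each of them with an exact draw. The two runs agree except with probability at most $2nN\zeta$, so it suffices to treat $\zeta=0$. Put
\begin{equation*}
\delta=\frac{C_{\LSI}\alpha^{2}}2+\frac{2R_{\Theta}G}{\sqrt N}.
\end{equation*}

\smallskip\noindent\textbf{Step (I). Training adds at most $\delta$ to the relative entropy.}
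Fix any history before time $k$, and write $p=\what q_{k}$ and $q=q_{k}$. We claim that, on average over Algorithm~\ref{alg:repair},
\begin{equation}\label{eq:training}
\E\kl(r_{\what\theta_{k}}\|q)\leq\kl(p\|q)+\delta.
\end{equation}
We may assume that the right side is finite. Take $\theta_{*}\in\Theta$ from Assumption~\ref{ass:linear}(iii), so that $f=\log(q/r_{\theta_{*}})$ is $\alpha$-Lipschitz. By the log-Sobolev inequality, each $r_{\theta}$ has sub-Gaussian tails, and hence so does $q$. Thus $p$ has a finite first moment. For each $\theta\in\Theta$, the function
\begin{equation*}
\log(q/r_{\theta})=f+(\theta_{*}-\theta)\cdot\phi+\text{const}
\end{equation*}
is therefore integrable under $p$ and $r_{\theta}$. Integrating it against $p-r_{\theta}$ gives
\begin{equation*}
\kl(p\|r_{\theta})-\kl(p\|q)+\kl(r_{\theta}\|q)=(p-r_{\theta})(f)+(\theta_{*}-\theta)\cdot(p-r_{\theta})(\phi).
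\end{equation*}
Herbst's bound~\cite[Proposition 5.4.1]{BGL} gives $\log r_{\theta}(e^{f-r_{\theta}(f)})\leq C_{\LSI}\alpha^{2}/2$. By the Donsker--Varadhan inequality, $(p-r_{\theta})(f)\leq\kl(p\|r_{\theta})+C_{\LSI}\alpha^{2}/2$. Consequently,
\begin{equation}\label{eq:threepoint}
\kl(r_{\theta}\|q)\leq\kl(p\|q)+\frac{C_{\LSI}\alpha^{2}}2+(\theta_{*}-\theta)\cdot(p-r_{\theta})(\phi).
\end{equation}

Let $v_{i}=\phi(X^{i})-\phi(\widetilde X^{i})$. Its mean given $\theta^{i}$ is $(p-r_{\theta^{i}})(\phi)$, and $\E|v_{i}|^{2}\leq4G^{2}$. Projection onto $\Theta$ is nonexpansive, so
\begin{equation*}
2\eta\,(\theta_{*}-\theta^{i})\cdot v_{i}\leq|\theta_{*}-\theta^{i}|^{2}-|\theta_{*}-\theta^{i+1}|^{2}+\eta^{2}|v_{i}|^{2}.
\end{equation*}
Summing over $i$ gives
\begin{equation*}
\frac1N\sum_{i=1}^{N}\E[(\theta_{*}-\theta^{i})\cdot v_{i}]\leq\frac{R_{\Theta}^{2}}{2\eta N}+2\eta G^{2}=\frac{2R_{\Theta}G}{\sqrt N}.
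\end{equation*}
Averaging \eqref{eq:threepoint} over $\theta=\theta^{1},\ldots,\theta^{N}$ proves \eqref{eq:training}.

\smallskip\noindent\textbf{Step (II). The filter's own law for the observations.}
Let $\bbP$ be the true law of $(\what\theta_{1},Y_{1},\ldots,\what\theta_{n},Y_{n},X_{n})$. Given the preceding variables, $Y_{k}$ has density $m_{k}(y)=q_{k}(g_{k}(y|\cdot))$, and $X_{n}$ has law $\pi_{n}$. Define a second law $\what\bbP$ with the same conditional laws for the $\what\theta_{k}$. Under $\what\bbP$, let $Y_{k}$ have density $\what m_{k}(y)=r_{\what\theta_{k}}(g_{k}(y|\cdot))$, and let $X_{n}$ have law $\what\pi_{n}$. With expectations under $\what\bbP$, put
\begin{equation*}
a_{k}=\what\E\kl(\what m_{k}\|m_{k}),\qquad b_{k}=\what\E\kl(\what\pi_{k}\|\pi_{k}),\qquad b_{0}=0.
\end{equation*}
The chain rule for the pair consisting of the state and the observation gives
\begin{equation*}
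a_{k}+b_{k}=\what\E\kl(r_{\what\theta_{k}}\|q_{k}).
\end{equation*}
Inequality \eqref{eq:training} holds for every history, so it can be integrated under $\what\bbP$. Also $\what q_{1}=q_{1}$, and $\kl(\what q_{k}\|q_{k})\leq\kl(\what\pi_{k-1}\|\pi_{k-1})$ for $k\geq2$ by data processing. Hence $a_{k}+b_{k}\leq b_{k-1}+\delta$. A second use of the chain rule gives
\begin{equation*}
\kl(\what\bbP\|\bbP)=\sum_{k=1}^{n}a_{k}+b_{n}\leq n\delta.
\end{equation*}
Lemma~\ref{lem:tv} and Pinsker's inequality now transfer this bound to the true law of the observations:
\begin{equation*}
\E\|\what\pi_{n}-\pi_{n}\|_{\tv}\leq2\|\what\bbP-\bbP\|_{\tv}\leq\sqrt{2n\delta}.\qedhere
\end{equation*}
\end{proof}

\end{document}
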